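# Attainability of the Cramer-Rao Bound on Arbitrarily Constrained Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do and Lozano have extended the Cramer-Rao bound (CRB) to arbitrary constraint sets by means of the span of the tangent cone. This paper asks whether a single estimator, biased if need be, can bring its mean-square error down to that bound at every point of the set as the noise vanishes. The observation is assumed asymptotically Gaussian, with bounded moments, a continuous nonsingular covariance, and a mean that determines the parameter continuously. The set is arbitrary and the Fisher information matrix may be singular. Wherever the bound is defined, all its diagonal entries can be attained at once, and the whole matrix can be attained up to any factor above one. That factor cannot be removed: in every dimension $k\ge3$ there is a Lipschitz surface on which, in white Gaussian noise, no estimator attains the matrix bound. The main tool is an oracle inequality with leading constant one, valid in Gaussian noise of any level for any real function on any set.

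## I. Introduction

The CRB serves as a benchmark because it can be reached when the noise is small. Its constrained version, developed for equality, inequality, and sparsity constraints in [2]–[4], was extended to every set by Do and Lozano [1]. Guarantees that it can be reached are much narrower (see Table I):

- *Manifolds.* Constrained maximum likelihood (ML) attains the bound [5], [6]. A recent efficiency theory is given in [7].
- *Sparse vectors.* ML attains it at the points of maximal support [4].
- *Chernoff-regular sets.* For these sets, which include the semialgebraic ones, the ML error converges to the projection of a Gaussian vector onto the tangent cone [8], [9]. This controls the trace weighted by the Fisher information.

ML can exceed individual diagonal entries of the bound on a convex cone, and it can exceed the trace on a general set (see Sec. V). Other standard tools do not reach the constant either. Minimax theory for linear functionals [10], [11] addresses the worst case over the set. Aggregation over candidate subspaces [12] leaves a remainder of the same order as the CRB.

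This paper shows that, for the asymptotically Gaussian models of Sec. II, the bound of [1] can be complemented by an attainment theorem on every set. It also constructs an example showing that this theorem cannot be strengthened to the exact matrix bound.

**Table I. Attainment of the constrained CRB**

| Reference | Set | What is attained |
|---|---|---|
| [5], [6] | smooth manifold | matrix |
| [4] | sparse vectors | bound at maximal support |
| [8], [9] | Chernoff regular | one weighted trace |
| Thm. 3(a) | any | all diagonal entries, in any one basis |
| Thm. 3(b) | any | matrix, up to any factor $1+\eta$ |
| Thm. 4 | a Lipschitz surface, $k\ge3$ | the exact matrix is unattainable |

Sec. II sets up the model and links the tangent cone to affine approximation. Sec. III bounds the mean-square error (MSE) at a fixed noise level. Sec. IV presents the attainment theorem and the counterexample. Examples follow in Sec. V, and a discussion in Sec. VI.

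## II. The Tangent Cone and the Affine Misfit

Let $\Theta\subset\mathbb R^k$ be any nonempty set. At noise level $\sigma=n^{-1/2}$, one observes
$$y=g(\theta)+\sigma w_\sigma\in\mathbb R^m,\qquad\theta\in\Theta,$$
under two assumptions.

- **(A1)** The map $g$ is differentiable on an open set containing $\Theta$ and is injective on $\Theta$. Its inverse, from $g(\Theta)$ to $\Theta$, is continuous.
- **(A2)** For each $\theta$, as $\sigma\to0$, $w_\sigma$ converges in law to $\mathcal N(0,\Sigma(\theta))$ and each of its moments stays bounded. The matrix $\Sigma(\theta)$ is positive definite and continuous on $\Theta$.

Let $G=\partial g/\partial\theta$ and $J=G^\top\Sigma^{-1}G$. For signals in white Gaussian noise, $J/\sigma^2$ is the Fisher information matrix. The same is true for $n$ samples from a curved exponential family, with $y$ the average sufficient statistic. Regular models are covered by taking $y$ to be the unconstrained ML estimate, under the conditions that make its moments converge [13, Ch. III]. *Denoising* refers to $g(\theta)=\theta$ with $w_\sigma\sim\mathcal N(0,I)$.

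The tangent cone $\mathcal T_\Theta(\theta)$ consists of all limits of $\lambda_i(\theta_i-\theta)$ with $\lambda_i>0$, $\theta_i\in\Theta$, and $\theta_i\to\theta$. Let the columns of $U$ be a basis of its span. The bound of [1] for unbiased estimators is $\sigma^2B(\theta)$, where
$$B(\theta)=U(U^\top JU)^{-1}U^\top,$$
and $B=0$ if the span is trivial. It is defined on the set $\Theta_0$ where $G$ is injective on the span. This is the column space condition of [1] for zero bias.

The normalized MSE matrix of an estimator is
$$M_\sigma(\theta)=\sigma^{-2}\,\mathbb E\big[(\hat\theta-\theta)(\hat\theta-\theta)^\top\big].$$
Estimators may depend on $\sigma$, be biased, and take values outside $\Theta$.

**Definition 1** *(Attainment).* Write $\limsup M_\sigma\le B$ if $\limsup_{\sigma\to0}a^\top M_\sigma a\le a^\top Ba$ for every $a$. An estimator attains the matrix bound if this holds at every $\theta\in\Theta_0$.

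**Definition 2** *(Affine misfit).* For $X\subset\mathbb R^m$, $f:X\to\mathbb R^k$, $x\in X$, $A\in\mathbb R^{k\times m}$, and $r\ge1$, let
$$\beta_r(x,A)=\sup_{x'\in X}\frac{\|f(x')-f(x)-A(x'-x)\|}{\sigma+\|x'-x\|/r}.$$

The next lemma shows that, on shrinking neighborhoods, the misfit vanishes for a slope whose noise covariance is the CRB.

**Lemma 1.** Let $X=g(\Theta)$, $f=g^{-1}$, $\theta\in\Theta_0$, $x=g(\theta)$, and $A=BG^\top\Sigma^{-1}$. Then $A\Sigma A^\top=B$ and, as $x'\to x$ in $X$,
$$f(x')-f(x)-A(x'-x)=o(\|x'-x\|).$$

*Proof.* The first claim is $BJB=B$. For the second, let $x_i\to x$ with $x_i\ne x$. By (A1), $\theta_i=f(x_i)\to\theta$. Every subsequence has a further one on which $(\theta_i-\theta)/\|\theta_i-\theta\|$ tends to some $v\in\mathcal T_\Theta(\theta)$. After division by $\|\theta_i-\theta\|$, the difference $x_i-x$ tends to $Gv\neq0$, whereas the left-hand side tends to $v-BJv=0$. ∎

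## III. Upper Bounds on the MSE at Any Noise Level

In this section, $y=x+\sigma w$ with $x\in X$ and $w\sim\mathcal N(0,I)$. Neither $X$ nor $f$ needs to be measurable. The constant $C$ depends only on $m$.

**Theorem 1.** For every nonempty $X\subset\mathbb R^m$, $f:X\to\mathbb R$, and $\sigma>0$, there is an estimator $\varphi$ such that
$$\sqrt{\mathbb E\big[(\varphi(y)-f(x))^2\big]}\le\sigma\big(\|u\|+C\beta_1(x,u^\top)\big)\tag{1}$$
for all $x\in X$ and all $u\in\mathbb R^m$.

*Proof.* See Apps. A and B. ∎

For denoising, apply the theorem to each coordinate. A single estimator then satisfies
$$\sqrt{[M_\sigma(\theta)]_{ii}}\le\sqrt{\Pi_{ii}}+C\sup_{\theta'\in\Theta}\frac{\|(I-\Pi)(\theta'-\theta)\|}{\sigma+\|\theta'-\theta\|}$$
for every $\theta\in\Theta$, every $i$, and every orthogonal projection $\Pi$. The choice $\Pi=I$ shows that no coordinate is ever estimated worse than by $y$ itself.

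### A. Remarks on the Estimator

Around each $z\in\mathbb R^m$, an affine function $\ell_z$ with gradient $u_z$ is fitted to $f$. The fits are then blended into
$$\varphi(y)=\int\big[\rho(y-z)\,\ell_z(y)-u_z^\top\nabla\rho(y-z)\big]\,dz,\tag{2}$$
where $\rho$ is a density with polynomial tails.

Trading the norm of a slope against its worst-case misfit comes from optimal recovery [10], and leaving the norm unsquared recalls the square-root lasso [14]. Blending local fits is Whitney's device [15, Ch. VI]. The analysis uses Stein's integration by parts [16].

Two features of (2) help keep the leading constant at one. The gradient term cancels a second-order effect of the blending. The polynomial tails make $\nabla\log\rho$ decay as fast as the error of a distant fit can grow.

The remainder in (1) cannot be replaced by a term that is $o(\beta_1)$ and vanishes at $\beta_1=0$. Indeed, for $X=\mathbb R$ and $f(x)=x$, the case $u=1$ forces $\varphi(y)=y$ (Lemma 3 in App. D), while $u=1-t$ has misfit $t$.

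### B. The MSE Matrix

For matrices, the leading constant must exceed one, and the order of the excess can be determined.

**Theorem 2.**

(a) For every nonempty $X\subset\mathbb R^m$, $f:X\to\mathbb R^k$, $\sigma>0$, and $r\ge1$, there is an estimator of $f(x)$ whose normalized MSE matrix satisfies
$$M_\sigma(x)\le\Big(1+\frac C{r^2}\Big)AA^\top+C\beta_r(x,A)^2I$$
for all $x\in X$ and all $A$.

(b) Let $m=k=2$ and $f(x)=x$. For every $C_0\ge1$ there is $\gamma>0$ with the following property. For each $r\ge1$, there is a union $X$ of two lines on which no estimator satisfies
$$M_\sigma(x)\le\Big(1+\frac\gamma{r^2}\Big)AA^\top+C_0\beta_r(x,A)^2I$$
for all $x\in X$ and all $A$.

*Proof.* See Apps. C and D. ∎

## IV. Attainment of the Constrained CRB

### A. Arbitrary Sets

**Theorem 3.** Let $\Theta$ be any set, and assume (A1) and (A2).

(a) For every basis $a_1,\dots,a_k$ of $\mathbb R^k$, there is an estimator with
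$$\limsup_{\sigma\to0}a_i^\top M_\sigma(\theta)a_i\le a_i^\top B(\theta)a_i$$
for every $i$ and every $\theta\in\Theta_0$.

(b) For every $\eta>0$, there is an estimator with
$$\limsup M_\sigma(\theta)\le(1+\eta)B(\theta)$$
for every $\theta\in\Theta_0$.

*Proof.* See App. E. ∎

Given $W\ge0$, applying (a) to an orthonormal eigenbasis of $W$ yields $\limsup\operatorname{tr}(WM_\sigma)\le\operatorname{tr}(WB)$. In particular, one denoiser satisfies
$$\limsup_{\sigma\to0}\sigma^{-2}\,\mathbb E\|\hat\theta-\theta\|^2\le\dim\operatorname{span}\mathcal T_\Theta(\theta)$$
at every point of the set. The right-hand side is the reconstruction benchmark of [1, Example 2].

Pointwise gains are often paid for by large errors at nearby points, as with Hodges' estimator [17]. For denoising in the standard basis, the estimator in (a) avoids this: $[M_\sigma]_{ii}\le1+O(\sigma^{1/4})$ uniformly on bounded subsets of $\Theta$ (see App. E).

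### B. A Surface on Which the Matrix Bound Is Unattainable

**Theorem 4.** For every $k\ge3$, there is a Lipschitz map $h:\mathbb R^2\to\mathbb R^{k-2}$ such that denoising on its graph $\Theta$ has the following property. If an estimator satisfies $\limsup M_\sigma(\theta)\le I$ at every $\theta\in\Theta$, then there are a point $\theta^*\in\Theta$ and a sequence of noise levels tending to zero along which
$$M_\sigma(\theta^*)\to I,\qquad\text{although}\qquad B(\theta^*)=\operatorname{diag}(1,1,0,\dots,0).$$
Since $B\le I$ everywhere, no estimator attains the matrix bound on $\Theta$.

*Proof.* See App. F. ∎

Thus $\eta$ cannot be zero in Thm. 3(b), and the estimator in Thm. 3(a) cannot serve all bases at once. With any positive tolerance, the benefit of the constraint is available everywhere. An estimator that nowhere exceeds even the unconstrained CRB forfeits that entire benefit at some point, where its MSE is $k/2$ times the bound along a sequence.

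## V. Some Constraint Sets

**Example 1.** Consider denoising on $\Theta=\{0\}\cup\{\pm2^{-j^2}:j\ge1\}$, for which $B(0)=1$. Along $\sigma=2^{-j^2-1}$, the set $\Theta/\sigma$ converges locally to $\{0,\pm2\}$. The ML error is at most $2\sigma|w|$, so dominated convergence gives
$$M_\sigma(0)\to4\,\mathbb P(|w|>1)\approx1.27.$$
ML therefore misses the bound, whereas the estimator of Thm. 3(a) attains it.

**Example 2.** Consider denoising on the nonnegative orthant at $\theta=0$, where $B=I$. ML returns the positive part of $y$. For $a=(1,\dots,1)^\top/\sqrt k$,
$$a^\top M_\sigma a=\frac12+\frac{k-1}{2\pi},$$
a loss of the kind studied in [18]. Thm. 3(a), with $a$ in the basis, gives at most one in the limit.

**Example 3.** Let $y=H\theta+\sigma w$, with $\Theta$ compact and $H$ injective on $\Theta$. Then (A1) holds automatically. Thm. 3 applies even if $J=H^\top H$ is singular and the inverse of $H$ on $\Theta$ is not Lipschitz.

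## VI. Summary and Discussion

Under (A1) and (A2), attaining the tangent-cone bound along any one basis requires no regularity of the set. Attaining the whole matrix can fail on a Lipschitz surface, although any factor above one repairs the failure. This distinction does not arise for unbiased estimators. For them, $M_\sigma-B$ is positive semidefinite and hence vanishes together with its diagonal [1, Example 2].

Attainment here is an upper bound at each fixed parameter. The convergence need not be uniform, and a biased estimator may fall below $B$ at a corner [1, Sec. VI-B]. No claim is made about computational cost.

One case remains open. The exact matrix bound is attainable on every set for $k=1$, and not on every set for $k\ge3$. The case $k=2$ is not decided here. The construction in App. F needs linearly independent lines whose secants all lie close to a proper subspace, and the plane has no such lines.

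## Appendix A

Dividing $X$, $f$, and $y$ by $\sigma$ reduces Thms. 1 and 2 to $\sigma=1$. The misfit is finite if and only if $f$ grows at most linearly. Otherwise there is nothing to prove, and $\varphi$ is set to zero. In this appendix, $f$ is real-valued and $r\ge1$ is fixed. Define
$$\omega_z(x')=1+\frac{\|x'-z\|}{r},\qquad\|F\|_z=\sup_{x'\in X}\frac{|F(x')|}{\omega_z(x')}.$$

Let $\rho$ be the density proportional to $(1+\|t\|^2/(Lr)^2)^{-(m+3)/2}$, and let $\tau=(m+3)/(2L)$. Fix $L\ge1$, depending only on $m$, so large that
$$\mathbb E\big[e^{\tau\|w\|}(|w_1|+\tau)^2\big]\le\tfrac54\,\mathbb E\big[e^{-\tau\|w\|}\big].\tag{3}$$
Differentiation gives $\|\nabla\rho(t)\|\le\rho(t)\min\{\tau,C/(r+\|t\|)\}$. Hence
$$e^{-\tau\|w\|}\le\rho(t+w)/\rho(t)\le e^{\tau\|w\|}.\tag{4}$$
Let $\bar\rho(t)=\mathbb E\rho(t+w)$. From (4) and $r+\|t\|\le(r+\|t+w\|)(1+\|w\|)$,
$$\|\nabla\bar\rho(t)\|\le\frac{C\bar\rho(t)}{r+\|t\|},\qquad\int\bar\rho(t)\Big(1+\frac{\|t\|}r\Big)^2dt\le C.\tag{5}$$

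Consider a measurable family of affine functions $\ell_z$, and fix $x\in X$ and $u\in\mathbb R^m$. Put
$$\ell(x')=f(x)+u^\top(x'-x),\qquad h_z=\ell-\ell_z,\qquad v_z=u-u_z,$$
$$\epsilon_z=|h_z(x)|/\omega_z(x),\qquad\nu_z=\|f-\ell\|_z.$$
Since $1+\|x'-x\|/r\le\omega_z(x')\,\omega_z(x)$,
$$\nu_z\le\beta_r(x,u^\top)\,\omega_z(x).\tag{6}$$

**Lemma 2.** Suppose that $\|u_z\|+\epsilon_z\le K\omega_z(x)$ for all $z$. There is $c\ge1$, depending only on $m$, such that the estimator (2) satisfies
$$\mathbb E\big[(\varphi(x+w)-f(x))^2\big]\le\|u\|^2+\int\bar\rho(x-z)\,\Psi_z\,dz,\tag{7}$$
where
$$\Psi_z=-2u_z^\top v_z-\tfrac12\|v_z\|^2+\frac cr\|u\|\epsilon_z+c\,\epsilon_z^2.$$
Moreover, for all $w\in\mathbb R^m$, with $C_r$ depending only on $m$ and $r$,
$$|\varphi(x+w)-f(x)|+\|\nabla\varphi(x+w)\|\le C_rK(1+\|w\|)^2.\tag{8}$$

*Proof.* With $y=x+w$, one has $\ell_z(y)-f(x)=u_z^\top w-h_z(x)$. Also, $|h_z(x)|\le K\omega_z(x)^2$ and $\omega_z(x)\le(1+\|w\|)(1+\|y-z\|)$. The density $\rho$ has a finite second moment, and its first two derivatives are bounded by $C\rho$. These facts give (8) and justify the exchanges of integrals below.

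Since $\int\rho=1$ and $\int\nabla\rho=0$, the error is $\varphi(x+w)-f(x)=u^\top w-H_1-H_2$, where, with $t=x-z$,
$$H_1=\int v_z^\top\big[w\rho(t+w)-\nabla\rho(t+w)\big]dz,\qquad H_2=\int\rho(t+w)\,h_z(x)\,dz.$$
Gaussian integration by parts gives
$$\mathbb E[w\rho(t+w)]=\nabla\bar\rho,\qquad\mathbb E[w\nabla\rho(t+w)^\top]=\nabla^2\bar\rho,$$
$$\mathbb E[ww^\top\rho(t+w)]=\bar\rho I+\nabla^2\bar\rho.$$
The Hessians cancel in $\mathbb E[wH_1]$. Using (5),
$$-2\,\mathbb E\big[u^\top w\,(H_1+H_2)\big]\le\int\bar\rho(t)\Big[-2u^\top v_z+\frac Cr\|u\|\epsilon_z\Big]dz.\tag{9}$$

Next, $|H_1|\le\int\rho(t+w)(|v_z^\top w|+\tau\|v_z\|)\,dz$. Jensen's inequality, (4), and (3) yield
$$\mathbb EH_1^2\le\tfrac54\int\bar\rho(t)\|v_z\|^2dz.$$
By (4), Cauchy–Schwarz, and (5), $\mathbb EH_2^2\le C\int\bar\rho(t)\epsilon_z^2\,dz$. Therefore
$$\mathbb E(H_1+H_2)^2\le\tfrac65\mathbb EH_1^2+6\,\mathbb EH_2^2\le\int\bar\rho(t)\big[\tfrac32\|v_z\|^2+C\epsilon_z^2\big]dz.$$
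Adding (9) and $\mathbb E(u^\top w)^2=\|u\|^2$, and writing $u^\top v_z=u_z^\top v_z+\|v_z\|^2$, gives (7). ∎

## Appendix B

To prove Thm. 1, take $r=1$ and $\lambda=4c$. Let $\ell_z$ minimize
$$\|\nabla\ell'\|+\lambda\|f-\ell'\|_z$$
over affine functions $\ell'$. The objective is continuous in $(z,\ell')$ and coercive in $\ell'$, so a measurable minimizer exists [19, Thm. 14.37]. It does not depend on $x$ or $u$.

Let $\Delta=\|f-\ell_z\|_z-\nu_z$. Since $h_z(x)=f(x)-\ell_z(x)$, one has $\epsilon_z\le\nu_z+\Delta$. Comparing $\ell_z$ with $\ell$ gives
$$\lambda\Delta\le\|u\|-\|u_z\|\le\|v_z\|.\tag{10}$$
Together with (6), this verifies the hypothesis of Lemma 2 with $K=C(\|u\|+\beta_1)$.

Comparing $\ell_z$ with $\ell_z+sh_z$, and using the convexity of $\|\cdot\|_z$, gives $\|u_z+sv_z\|-\|u_z\|\ge\lambda s\Delta$ for $0<s\le1$. Letting $s\to0$,
$$u_z^\top v_z\ge\lambda\|u_z\|\Delta,\tag{11}$$
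which is also true when $u_z=0$.

If $\Delta\ge0$, then (11) and $\|u\|\le\|u_z\|+\|v_z\|$ give
$$\Psi_z\le(c-2\lambda)\|u_z\|\Delta+\Big(c\|v_z\|\Delta+2c\Delta^2-\tfrac12\|v_z\|^2\Big)+c\|u\|\nu_z+2c\nu_z^2.$$
The first term is nonpositive. So is the second, because $\Delta\le\|v_z\|/(4c)$ by (10).

If $\Delta<0$, then $|\Delta|\le\nu_z$ and $\epsilon_z\le\nu_z$. Hence
$$\begin{aligned}\Psi_z&\le2\lambda(\|u\|+\|v_z\|)\nu_z-\tfrac12\|v_z\|^2+c\|u\|\nu_z+c\nu_z^2\\&\le(2\lambda+c)\|u\|\nu_z+(2\lambda^2+c)\nu_z^2.\end{aligned}$$

In both cases, $\Psi_z\le C(\|u\|\nu_z+\nu_z^2)$. By (5)–(7), the MSE is at most $\|u\|^2+C\|u\|\beta_1+C\beta_1^2$, which implies (1). ∎

## Appendix C

Thm. 2(a) is proved with a fit that is linear in $f$. Let $f$ first be real-valued.

Fix $z$. The functionals $F\mapsto F(x')/\omega_z(x')$, $x'\in X$, acting on affine functions, form a bounded set. Its span has some dimension $d\le m+1$. Choose points $x_1,\dots,x_d$ whose functionals have an absolute determinant exceeding half the supremum, that is, an approximate barycentric spanner [20]. By Cramer's rule, each of the functionals is a combination of these $d$, with coefficients in $[-2,2]$.

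The same points remain valid near $z$. They can therefore be chosen constant on the cells of a countable Borel partition of $\mathbb R^m$. Define
$$Q_z(F)=\sum_{i=1}^d\frac{F(x_i)^2}{\omega_z(x_i)^2}.$$
Then $Q_z(F)\le(m+1)\|F\|_z^2$ for every $F$, and $\|F\|_z^2\le4(m+1)Q_z(F)$ for affine $F$.

With $\lambda=4(m+1)(c+1)$, let $\ell_z$ minimize $\|\nabla\ell'\|^2+\lambda Q_z(f-\ell')$. The minimizer is unique, measurable in $z$, and linear in $f$. Comparing it with $\ell$, and using $\epsilon_z\le\|h_z\|_z$, verifies the hypothesis of Lemma 2 with $K=C(\|u\|+\beta_r)$.

Let $Q_z(\cdot,\cdot)$ be the associated bilinear form. Stationarity in the direction $h_z$ gives
$$\begin{aligned}2u_z^\top v_z&=2\lambda Q_z(f-\ell+h_z,\,h_z)\\&\ge\lambda Q_z(h_z)-\lambda Q_z(f-\ell)\ge(c+1)\epsilon_z^2-C\nu_z^2.\end{aligned}$$
Consequently,
$$\Psi_z\le-\epsilon_z^2+\frac cr\|u\|\epsilon_z+C\nu_z^2\le\frac{c^2\|u\|^2}{4r^2}+C\nu_z^2.$$
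By (5)–(7), the MSE is at most $(1+C/r^2)\|u\|^2+C\beta_r^2$.

For vector-valued $f$, apply this estimator to each coordinate. By linearity, $a^\top\varphi$ is the estimator associated with $a^\top f$. With $u=A^\top a$, that function has misfit at most $\|a\|\beta_r(x,A)$. Since $a$ is arbitrary, the matrix inequality follows. ∎

## Appendix D

Here $\sigma=1$ and $\delta(y)$ estimates $\theta$ from $y=\theta+w$. Randomized estimators need no separate treatment, since averaging out the randomization lowers the MSE matrix. The following is a quantitative form of the admissibility argument of Hodges and Lehmann [21].

**Lemma 3.** Let $\|u\|=1$, $\eta\ge0$, and $Z=u^\top(\delta(y)-y)$. If $\mathbb E_{tu}[(u^\top\delta-t)^2]\le1+\eta$ for all real $t$, then, for every $r>0$,
$$\int_{-r}^r\mathbb E_{tu}[Z^2]\,dt\le2r\eta+4\sqrt\eta.$$
In particular, $\eta=0$ forces $Z=0$ almost everywhere.

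*Proof.* The function $b(t)=\mathbb E_{tu}Z$ is smooth, with $b'(t)=\mathbb E_{tu}[Z\,u^\top w]$. The hypothesis reads
$$2b'+\mathbb E_{tu}[Z^2]\le\eta,\tag{12}$$
so $2b'\le\eta-b^2$. If $b(t_0)<-\sqrt\eta$, this drives $b$ to $-\infty$ in finite time, which is impossible. The same reasoning applies to $-b(-t)$. Hence $|b|\le\sqrt\eta$, and integrating (12) completes the proof. ∎

To prove Thm. 2(b), let $X$ consist of the lines spanned by $u_1=(1,0)^\top$ and $u_2=(\cos\alpha,\sin\alpha)^\top$. Here $\alpha$ is the acute angle with $r\sin\alpha=1/(4\sqrt{C_0})$. Suppose that $\delta$ satisfies the stated inequality.

The choice $A=I$ has zero misfit, so Lemma 3 applies to both lines with $\eta=\gamma/r^2$. Writing $Z_i=u_i^\top(\delta-y)$, there is some $|t|\le r$ with
$$\mathbb E_{tu_1}Z_1^2+\mathbb E_{tu_2}Z_2^2\le s^2:=\frac{2\gamma+4\sqrt\gamma}{r^2}.$$
Since $\|tu_1-tu_2\|\le1$, a change of measure and Cauchy–Schwarz give $\mathbb E_{tu_1}|Z_2|\le\sqrt e\,s$. As $(\delta_2-y_2)\sin\alpha=Z_2-Z_1\cos\alpha$,
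$$\mathbb E_{tu_1}|\delta_2-y_2|\le\frac{3s}{\sin\alpha}=12\sqrt{C_0(2\gamma+4\sqrt\gamma)}.\tag{13}$$

Now take $x=tu_1$ and $A=u_1u_1^\top$. Every $x'\in X$ satisfies $|x'_2|\le(r+\|x'-x\|)\sin\alpha$, so $\beta_r(x,A)\le r\sin\alpha$. Hence $\mathbb E_x\delta_2^2\le1/16$, and
$$\mathbb E_x|\delta_2-y_2|\ge\sqrt{2/\pi}-\tfrac14>\tfrac12.$$
This contradicts (13) once $\gamma$ is small enough in terms of $C_0$. ∎

## Appendix E

This appendix proves Thm. 3. Let $X=g(\Theta)$ and $f=g^{-1}$. For $j\in\mathbb Z^m$, define
$$\chi_j(y)=\prod_{i=1}^m\big(1-|y_i/\sqrt\sigma-j_i|\big)_+,\qquad X_j=\{x'\in X:\|x'/\sqrt\sigma-j\|_\infty\le2\}.$$
The functions $\chi_j$ sum to one. For each nonempty $X_j$, pick $\theta_j\in f(X_j)$ and let $S_j=\Sigma(\theta_j)^{-1/2}$. Construct an estimator $\varphi_j$ for the function $f\circ S_j^{-1}$ on the set $S_jX_j$ as follows.

- For (a), let each $a_i^\top\varphi_j$ be the estimator of App. B, and put $r=1$.
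- For (b), use the estimator of App. C, with $r$ fixed so that $C/r^2\le\eta$.

Let $\tilde\theta=\sum_j\chi_j(y)\varphi_j(S_jy)$, omitting the indices with $X_j$ empty. Set $\hat\theta=\tilde\theta$ if $\|\tilde\theta\|\le1/\sigma$, and $\hat\theta=0$ otherwise.

Fix $\theta\in\Theta_0$, with $x$ and $A$ as in Lemma 1. The set $\mathcal J=\{j:x\in X_j\}$ has at most $5^m$ elements. Since $\operatorname{diam}X_j\to0$, the following hold uniformly over $j\in\mathcal J$:

1. $S_j\to\Sigma(\theta)^{-1/2}$, by continuity of $f$ and $\Sigma$.
2. The misfit of $f\circ S_j^{-1}$ at $S_jx$, with slope $AS_j^{-1}$, tends to zero by Lemma 1.

Let $a$ be one of the $a_i$ in case (a), or any vector in case (b). Put
$$\psi_j(w)=\sigma^{-1}a^\top\big(\varphi_j(S_jx+\sigma w)-\theta\big).$$
Because $\|S_j^{-1}A^\top a\|^2\to a^\top Ba$, Thms. 1 and 2(a) give, for standard Gaussian $w$,
$$\limsup_{\sigma\to0}\max_{j\in\mathcal J}\mathbb E\big[\psi_j(w)^2\big]\le\kappa\,a^\top Ba,\tag{14}$$
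with $\kappa=1$ in case (a) and $\kappa=1+\eta$ in case (b).

By (8), the functions $\psi_j$ and their gradients are bounded by a fixed multiple of $(1+\|w\|)^2$ for small $\sigma$. Any sequence of them thus has a locally uniformly convergent subsequence. By (A2), $S_jw_\sigma$ converges in law to $w$, with bounded moments. Hence (14) also holds with $S_jw_\sigma$ in place of $w$.

Consider the event $\mathcal E=\{\|w_\sigma\|\le\sigma^{-1/4}\}$. On it, for small $\sigma$, only indices in $\mathcal J$ contribute to $\tilde\theta$, and $\chi_j(y)\le\chi_j(x)+\sqrt m\,\sigma^{1/4}$. Also, $\|\tilde\theta-\theta\|=O(\sqrt\sigma)$ by (8), so $\hat\theta=\tilde\theta$. Jensen's inequality then gives
$$\begin{aligned}a^\top M_\sigma(\theta)a\le{}&\sum_{j\in\mathcal J}\big(\chi_j(x)+\sqrt m\,\sigma^{1/4}\big)\,\mathbb E\big[\psi_j(S_jw_\sigma)^2\big]\\&+\|a\|^2\sigma^{-2}(\sigma^{-1}+\|\theta\|)^2\,\mathbb P(\mathcal E^c).\end{aligned}\tag{15}$$
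By (A2), $\mathbb P(\mathcal E^c)$ decays faster than any power of $\sigma$. Since $\sum_{j\in\mathcal J}\chi_j(x)=1$, both claims follow.

For denoising in the standard basis, Thm. 1 with $u=a_i$ has zero misfit. It gives $\mathbb E[\psi_j^2]\le1$, and (8) holds with a constant independent of $\theta$. Then (15) yields the uniform bound stated in Sec. IV-A. ∎

## Appendix F

This appendix proves Thm. 4, starting from a finite version of Lemma 3.

**Lemma 4.** Let $u_1,\dots,u_k$ be a basis of unit vectors, and let
$$F_q=\{tu_i:\ t\in2^{-q}\mathbb Z,\ |t|\le q,\ 1\le i\le k\}.$$
For each $\kappa>0$ there is an integer $q\ge1$ such that every denoiser with $M_1\le(1+1/q)I$ on $F_q$ has $M_1(\theta)\ge(1-\kappa)I$ for all $\|\theta\|\le1$.

*Proof.* Otherwise, for every $q$, some $\delta_q$ satisfies the hypothesis and violates the conclusion at a point $\theta_q$ in a unit direction $a_q$. As $0\in F_q$, the $\delta_q$ are bounded in $L^2(P_0)$, where $P_0=\mathcal N(0,I)$. Along a subsequence, $\theta_q$ and $a_q$ converge and $\delta_q\to\delta$ weakly.

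An upper bound on $\mathbb E_{tu_i}[(u_i^\top\delta-t)^2]$ defines a convex subset of $L^2(P_0)$. This subset is closed by Fatou's lemma, hence weakly closed. Thus $\mathbb E_{tu_i}[(u_i^\top\delta-t)^2]\le1$ for all dyadic $t$, and by Fatou's lemma for all real $t$. Lemma 3 gives $\delta(y)=y$.

The functions $a_q^\top(y-\theta_q)\,dP_{\theta_q}/dP_0$ converge strongly in $L^2(P_0)$. Therefore
$$\mathbb E_{\theta_q}\big[a_q^\top(\delta_q-\theta_q)\;a_q^\top(y-\theta_q)\big]\to1.$$
By Cauchy–Schwarz, the MSE of $\delta_q$ at $\theta_q$ in the direction $a_q$ has lower limit at least one, a contradiction. ∎

**Nearly coplanar lines.** Let $e_1,\dots,e_k$ be the standard basis and $P=\operatorname{span}\{e_1,e_2\}$. Call $\operatorname{dist}(d,P)/\|d\|$ the *tilt* of a nonzero vector $d$.

Choose pairwise nonparallel unit vectors $b_1=e_1,\ b_2=e_2,\ b_3,\dots,b_k$ in $P$. For $\alpha>0$, the vectors
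$$b_1,\quad b_2,\quad b_3+\alpha e_3,\quad\dots,\quad b_k+\alpha e_k$$
form a basis of $\mathbb R^k$. For $i\ne l$, $\|sb_i-tb_l\|$ is at least a fixed positive multiple of $|s|+|t|$. Any two distinct points on the $k$ corresponding lines therefore differ by a vector of tilt $O(\alpha)$. For each integer $p\ge10$, fix $\alpha$ so that these tilts are at most $1/p$. Normalize the basis, and let $F_{p,q}$ be the associated sets of Lemma 4.

**The set.** Let $(p_j,q_j)_{j\ge10}$ list every pair of integers $p\ge10$, $q\ge1$ infinitely often. Define the digit sets
$$D_j=F_{p_j,q_j}\cup\{\xi_j\},\qquad\xi_j=(j+1)q_je_1.$$
The difference between $\xi_j$ and any other digit has tilt at most $1/j$. Let $d_j$ be the smaller of one and the minimum distance between distinct digits in $D_j$. Choose noise levels $\sigma_j\to0$ decreasing so fast that
$$\sum_{i>j}\sigma_i\operatorname{diam}D_i\le\sigma_jd_j/j,\tag{16}$$
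and let
$$E=\Big\{\sum_{j\ge10}\sigma_jx_j:\ x_j\in D_j\Big\}.$$
By (16), the digits of a point are unique and $E$ is homeomorphic to $\prod_jD_j$. If two points first differ at level $j$, by a digit difference of tilt $s$, then their difference has tilt at most
$$\frac{s+1/j}{1-1/j}\le\frac29.\tag{17}$$

Thus $E$ is the graph of a Lipschitz map $h_0$ on a compact set $K\subset P$. Whitney's construction [15, Ch. VI, Sec. 2.2] gives a Lipschitz extension $h$ to $P$. Each value $h(z)$ is a convex combination of values $h_0(z')$ with $\|z'-z\|\le C\operatorname{dist}(z,K)$. Let $\Theta$ be the graph of $h$.

**The point.** Consider an estimator with $\limsup M_\sigma\le I$ on $\Theta$. The digits of $\theta^*$ are chosen in stages $p=10,11,\dots$, each of which extends a finite prefix.

At stage $p$, take $q$ from Lemma 4 for the $p$th basis and $\kappa=1/p$. Let $E_p\subset E$ consist of the points that have the current prefix and whose later digits satisfy
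$$x_j\in F_{p_j,q_j}\ \text{ if }p_j=p,\qquad x_j=\xi_j\ \text{ otherwise}.$$
The compact set $E_p$ is the union over $N$ of the sets
$$E_{p,N}=\{\theta\in E_p:\ M_\sigma(\theta)\le(1+1/q)I\ \text{ for all }\sigma\le1/N\},$$
which are closed by Fatou's lemma. By Baire's theorem, some $E_{p,N}$ contains a nonempty subset of $E_p$ defined by fixing a longer prefix.

Pick a level $j$ beyond that prefix with $(p_j,q_j)=(p,q)$ and $\sigma_j\le1/N$. Pick $\theta_p\in E_p$ with that prefix and with digit $0$ at level $j$. Varying only this digit shows that
$$\theta_p+\sigma_jF_{p,q}\subset E_{p,N}.$$
After translation and scaling, Lemma 4 gives
$$M_{\sigma_j}(\theta)\ge(1-1/p)I\qquad\text{whenever }\|\theta-\theta_p\|\le\sigma_j.\tag{18}$$
By (16), this covers every point of $E$ that agrees with $\theta_p$ through level $j$. These digits form the prefix for the next stage.

The resulting point $\theta^*$ satisfies (18) at every stage. Combined with $\limsup M_\sigma(\theta^*)\le I$, this gives $M_\sigma(\theta^*)\to I$ along the selected noise levels.

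**The tangent cone.** A digit of $\theta^*$ chosen during stage $p$ either equals $\xi_j$ or lies in $F_{p_j,q_j}$ with $p_j=p$. Its difference from any other digit in $D_j$ has tilt at most $\max\{1/p,1/j\}$. By (17), the tilt of $\theta-\theta^*$ tends to zero as $\theta\to\theta^*$ in $E$.

Write $\theta^*=(z^*,h_0(z^*))$. Then $h_0(z')-h_0(z^*)=o(\|z'-z^*\|)$ on $K$. Since $\operatorname{dist}(z,K)\le\|z-z^*\|$, the convex combination property extends this estimate to $h$ on $P$. Hence $h$ has zero derivative at $z^*$, the tangent cone $\mathcal T_\Theta(\theta^*)$ is $P$, and $B(\theta^*)$ is the projection onto $P$. ∎
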